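\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\PTr}{{\rm PTr}}
\newcommand{\vc}{{\rm vec}}
\newcommand{\pt}{{\rm pt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Limits of Kronecker-Factored Approximation for Convolutional Layers with Correlated Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kronecker-factored methods make natural gradient descent affordable by approximating the Fisher information matrix (FIM) layer by layer. For convolutional layers, Trace-restricted Kronecker-factored Approximate Curvature (TKFAC) assumes that the gradient contributions of different spatial locations are uncorrelated. Each FIM block is then exactly a sum of Kronecker products of positive semidefinite matrices. We study how well such sums, with any number of terms, can approximate a block when the assumption is dropped. Consider a layer with $n$ output channels and patches of dimension $m\ge n$. We show that an explicit sum with the correct trace always has relative squared Frobenius error at most $1-1/n$. With at least $n$ locations and $m\ge2^{\lceil n/2\rceil}$, this constant is exact, even against sums with indefinite symmetric factors, and TKFAC is the best approximation in the extremal example. With at least $n$ locations and any $m\ge n$, the worst case is $1-\Theta(1/n)$. Finally, two locations already allow an error of $1-O(1/\sqrt{\log n})$. Hence no nontrivial guarantee can depend only on the number of locations, unless that number is one.
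\end{abstract}

\section{Introduction}

Training deep neural networks is expensive, and curvature information is one way to reduce the number of iterations. Natural gradient descent \citep{amari} takes this information from the Fisher information matrix (FIM), which is too large to store. Kronecker-factored Approximate Curvature (KFAC) \citep{kfac} keeps one block per layer and replaces it by a Kronecker product. \citet{tkfac} proposed Trace-restricted KFAC (TKFAC), which chooses the factors so that the trace is preserved, and they bounded its Frobenius error for fully-connected layers.

Convolutional layers need an extra step, since their gradient is a sum over spatial locations. \citet{tkfac} assume that the terms of this sum are uncorrelated. They deduce that the block is a sum of Kronecker products of positive semidefinite (PSD) matrices, and then compress that sum to one product. The second step can be refined by keeping more terms. The first step is harder to assess. The assumption is supported by plots of weak pairwise correlations, but recent measurements find that cross-location terms make up most of the block in trained vision networks \citep{lh}.

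In this paper we ask how much of the first step survives without the assumption. We allow any sum of Kronecker products of PSD matrices, of any length, chosen with full knowledge of the block $F$. We write $\gamma(F)$ for the fraction of $\|F\|_F^2$ that the best such sum captures, so that its relative squared error is $1-\gamma(F)$. Under the assumption, and for every fully-connected layer, $\gamma(F)=1$.

Let the layer have $n$ output channels, patches of dimension $m\ge n$ and $o$ locations. We make the following contributions.
\begin{enumerate}
\item We construct an explicit sum that has the same trace as $F$ and captures a fraction at least $2/(r+\sqrt{rn})$, where $r=\min\{o,n\}$. In particular, $\gamma(F)\ge1/n$ always holds (Theorem \ref{thm1}).
\item The constant $1/n$ is exact if $o\ge n$ and $m$ satisfies a Hurwitz--Radon condition, for which $m\ge2^{\lceil n/2\rceil}$ suffices. In the extremal example, TKFAC is the best of all sums of Kronecker products of symmetric matrices (Theorem \ref{thm2}).
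\item For $o\ge n$ and every $m\ge n$, there is a block with $\gamma(F)\le65/n$, so the worst case has order $1/n$ (Theorem \ref{thm3}).
\item Two locations suffice for $\gamma(F)=O(1/\sqrt{\log n})$. Such a block is asymptotically orthogonal to every matrix that the assumption permits. More generally, $2^k$ locations allow $\gamma(F)\le(Ck/\log_2n)^{k/2}$ (Theorem \ref{thm4}).
\end{enumerate}
These are worst-case results in Frobenius norm. The examples are constructed networks, and we make no claim about typical trained ones.

Section \ref{sec2} reviews earlier work, and Section \ref{sec3} fixes the notation. Section \ref{sec4} proves the general guarantee and its sharpness. Section \ref{sec5} treats layers with few locations, and Section \ref{sec6} concludes.

\section{Related work}\label{sec2}

KFAC was extended to convolutions by \citet{kfc}, under independence and decorrelation assumptions from which that of \citet{tkfac} descends. \citet{esch} treat general weight sharing. EKFAC \citep{ekfac} refits the eigenvalues in a Kronecker eigenbasis, and Shampoo \citep{shampoo} builds its factors from partial traces. All these approximations are sums of Kronecker products of PSD matrices. So are nonnegative diagonal approximations, and the class is preserved by moving averages and by additive or factored damping. Our lower bounds on the error apply to all of them. Our measure of quality is the square of the cosine similarity used by \citet{morwani}.

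The closest work is by \citet{lh}. They show that weight sharing creates a part of the FIM with antisymmetric factors. This part is orthogonal to all Kronecker products of symmetric matrices, and they measure the resulting error floor. The same orthogonality is known in real quantum mechanics \citep{cfr}. Theorems \ref{thm1} and \ref{thm2} determine the largest possible value of this floor for each $n$. Theorems \ref{thm3} and \ref{thm4} use a different obstruction, the positivity of the factors.

In quantum information, sums of Kronecker products of PSD matrices are called separable, and the number of locations bounds the Schmidt number \citep{th}. \citet{sh} show that generic covariances are not separable and that the best separable approximation is NP-hard to compute. Over $\mathbb C$, \citet{pr} identify the separable state nearest to the maximally entangled state. Its squared distance is $(n-1)/(n+1)$, but much of this error is due to the fixed trace, since the squared cosine between the two states exceeds $1/2$. Our examples remain hard after any rescaling. We know of no earlier determination of the worst-case cosine, and of no earlier example of bounded Schmidt number for which it tends to zero.

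Several ideas in the proofs are borrowed. Lemma \ref{lem1} is a version of the measure-and-prepare construction \citep{hsr}, and Lemma \ref{lem3} is the entanglement witness argument \citep{hhh}. Hurwitz--Radon matrices are also extremal for rank-one approximation of tensors \citep{lnsu}. Theorem \ref{thm3} uses the principle that random subspaces are highly entangled \citep{hlw}. Section \ref{sec5} uses the expansion into swaps from the product test \citep{hm} and a split into heavy and light coordinates in the style of \citet{fks}.

\section{Background and Notation}\label{sec3}

\subsection{Convolutional layers}

Let $W\in\R^{n\times m}$ be the weight matrix of a convolutional layer, where $m$ is the number of input channels times the kernel area. We assume $m\ge n$ throughout; otherwise the two factors can be exchanged. At location $i\in\{1,\ldots,o\}$, let $a_i\in\R^m$ be the input patch and $u_i\in\R^n$ the derivative of the loss with respect to the pre-activation. The gradient for one example is $G=\sum_iu_ia_i^\top$, so its rank is at most $\min\{o,n\}$. The FIM block is
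\begin{equation}\label{fim}
F=\E[\vc(G)\vc(G)^\top]=\sum_{i,j=1}^{o}\E[a_ia_j^\top\otimes u_iu_j^\top],
\end{equation}
with labels drawn from the model. We assume $0<\E\|G\|_F^2<\infty$.

The assumption of \citet{tkfac} removes the terms with $i\ne j$ from Eq. (\ref{fim}). Let $F_{\rm loc}$ be the sum of the remaining terms. Normalized to keep the trace of $F_{\rm loc}$, their approximation is
\begin{equation}\label{tk}
F_{\rm TKFAC}=\frac{1}{\tr(F_{\rm loc})}
\Big(\sum_i\E[\|u_i\|^2a_ia_i^\top]\Big)\otimes\Big(\sum_i\E[\|a_i\|^2u_iu_i^\top]\Big).
\end{equation}

\subsection{Sums of Kronecker products}

We write $\ip XY=\tr(X^\top Y)$, and $\|\cdot\|_2$ for the spectral norm. A \emph{product vector} is a vector $x\otimes y$ with $x\in\R^m$ and $y\in\R^n$. Note that $(x\otimes y)^\top\vc(G)=y^\top Gx$.

Let $\K$ be the set of finite sums $\sum_jA_j\otimes B_j$ with PSD matrices $A_j\in\R^{m\times m}$ and $B_j\in\R^{n\times n}$. It is the convex cone generated by the matrices $zz^\top$, where $z$ is a unit product vector. These generators form a compact set and have trace one. Hence $\K$ is closed, and it contains the mean of any integrable random element of $\K$. The linear span $\mathcal L$ of $\K$ consists of all sums of Kronecker products of symmetric matrices.

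For a nonzero PSD matrix $F$, define
\[
\gamma(F)=\max_{S\in\K\setminus\{0\}}\frac{\ip FS^2}{\|F\|_F^2\|S\|_F^2}.
\]
Since $\ip FS\ge0$ on $\K$, optimizing the scale of $S$ gives
\[
\min_{S\in\K}\|F-S\|_F^2=(1-\gamma(F))\|F\|_F^2.
\]
Let $\gamma(m,n,o)$ be the infimum of $\gamma(F)$ over the FIM blocks of all convolutional layers with parameters $m,n,o$. Clearly $\gamma(m,n,1)=1$.

The partial trace and the partial transpose are the linear maps defined by $\PTr(A\otimes B)=\tr(B)A$ and $(A\otimes B)^\pt=A\otimes B^\top$. We use the following properties.
\begin{itemize}
\item $\ip X{A\otimes I_n}=\ip{\PTr(X)}A$ and $\PTr(X^\pt)=\PTr(X)$.
\item $\ip{X^\pt}S=\ip XS$ for all $S\in\mathcal L$.
\item $\PTr(F)=\E[G^\top G]$ for the block in Eq. (\ref{fim}).
\end{itemize}

\subsection{Classical tools}

If $m_0$ is an odd multiple of $2^{4a+c}$ with $0\le c\le3$, put $\rho(m_0)=8a+2^c$. In particular, $\rho(2^j)\ge2j$. The Hurwitz--Radon theorem \citep[see][]{shapiro} states that for $n\le\rho(m_0)$ there are $O_1,\ldots,O_n\in\R^{m_0\times m_0}$ with
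\begin{equation}\label{hr}
O_i^\top O_i=I,\qquad O_i^\top O_j=-O_j^\top O_i\quad(i\ne j).
\end{equation}
We also need four standard facts \citep{ball,vershynin}.
\begin{itemize}
\item[(P1)] (Sudakov--Fernique) If centered Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X_t\le\E\sup Y_t$.
\item[(P2)] A standard Gaussian $\xi\in\R^D$ satisfies $D-1\le(\E\|\xi\|)^2\le D$.
\item[(P3)] A uniformly random unit vector $v\in\R^b$ satisfies $\mathbb P(|v_1|>t)\le2e^{-bt^2/2}$.
\item[(P4)] There is a set of at most $9^s$ unit vectors in $\R^s$ such that every $A\in\R^{s\times s}$ satisfies $\|A\|_2\le2\max|x^\top Ay|$, with $x,y$ ranging over this set.
\end{itemize}

\section{Analysis of the worst-case error}\label{sec4}

\subsection{A guarantee without the assumption}

\begin{theorem}\label{thm1}
Let $F$ be the FIM block of any convolutional layer, and let $r=\min\{o,n\}$. There is a matrix $S\in\K$ with $\PTr(S)=\PTr(F)$, and hence $\tr(S)=\tr(F)$, such that
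\[
\|F-S\|_F^2\le\Big(1-\frac{2}{r+\sqrt{rn}}\Big)\|F\|_F^2\le\Big(1-\frac1n\Big)\|F\|_F^2.
\]
\end{theorem}

We obtain $S$ by mixing two elements of $\K$. The next lemma supplies one of them.

\begin{lemma}\label{lem1}
Suppose that $\|F\|_F=1$, and put $\Phi=\PTr(F)$ and $t=\|\Phi\|_F^2$. There is $S_1\in\K$ with $\PTr(S_1)=\Phi$ such that $w=\ip F{S_1}$ satisfies
\[
w\ge\frac1r,\qquad\|S_1\|_F^2\le\frac{t+2w}{r+2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi=\Pi_G$ be an orthogonal projector on $\R^n$ of rank exactly $r$ with $\Pi G=G$. Applying Gram--Schmidt to the columns of $G$, followed by the standard basis, gives a measurable choice. Draw a standard Gaussian $\xi\in\R^n$ independently of $G$, and set
\[
x=G^\top\xi,\qquad y=\Pi\xi,\qquad S_1=\frac{\E[xx^\top\otimes yy^\top]}{r+2}\in\K.
\]
The formula for Gaussian fourth moments gives
\[
\E_\xi[x_\alpha y_ix_\beta y_j]=(G^\top G)_{\alpha\beta}\Pi_{ij}+G_{i\alpha}G_{j\beta}+G_{j\alpha}G_{i\beta}.
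\]
Therefore
\begin{equation}\label{s1}
S_1=\frac{T+F+F^\pt}{r+2},\qquad T=\E[G^\top G\otimes\Pi].
\end{equation}
Since $\PTr(T)=r\Phi$, we have $\PTr(S_1)=\Phi$.

First, we bound $w$. Let $H$ be a copy of $G$ that is independent of $(G,\xi)$, and let $M$ be the symmetric part of $\Pi HG^\top=\Pi HG^\top\Pi$. Then $y^\top Hx=\xi^\top M\xi$ and $\tr(M)=\ip GH$. The rank of $M$ is at most $r$, so $\tr(M)^2\le r\|M\|_F^2$. Thus
\[
(r+2)w=\E(\xi^\top M\xi)^2=\E[\tr(M)^2+2\|M\|_F^2]\ge\Big(1+\frac2r\Big)\E\ip GH^2.
\]
As $\E\ip GH^2=\|F\|_F^2=1$, we obtain $w\ge1/r$.

Second, we bound $\|S_1\|_F$. We have
\[
\|T\|_F^2=\E[\ip{G^\top G}{H^\top H}\,\tr(\Pi_G\Pi_H)]\le rt.
\]
Also $\ip FT\le t$, because $T\preceq\Phi\otimes I_n$. Both $T$ and $S_1$ lie in $\mathcal L$, so Eq. (\ref{s1}) gives
\[
\ip{S_1}T=\frac{\|T\|_F^2+2\ip FT}{r+2}\le t,\qquad
\|S_1\|_F^2=\frac{\ip{S_1}T+2w}{r+2}\le\frac{t+2w}{r+2}.\qedhere
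\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Rescale so that $\|F\|_F=1$, and use the notation of Lemma \ref{lem1}. Define
\[
S_0=\frac1n\Phi\otimes I_n,\qquad
\theta=\frac{\sqrt{r+2}}{\sqrt n+\sqrt{r+2}},\qquad
S=(1-\theta)S_0+\theta S_1.
\]
Then $S\in\K$ and $\PTr(S)=\Phi$. The matrices $F$, $S_0$ and $S_1$ all have partial trace $\Phi$, so each has inner product $t/n$ with $S_0$. Expanding the square,
\[
1-\|F-S\|_F^2=\frac{(1-\theta)^2}{n}\,t+2\theta w-\theta^2\|S_1\|_F^2.
\]
Our choice of $\theta$ makes $(1-\theta)^2/n=\theta^2/(r+2)$. Hence the terms in $t$ cancel when we apply Lemma \ref{lem1}, and
\begin{align*}
1-\|F-S\|_F^2
&\ge\Big(2\theta-\frac{2\theta^2}{r+2}\Big)w
=\Big(1-\frac{n-r}{n}(1-\theta)^2\Big)w\\
&\ge\frac1r\Big(1-\frac{n-r}{(\sqrt n+\sqrt r)^2}\Big)=\frac{2}{r+\sqrt{rn}}.
\end{align*}
The last quantity is at least $1/n$ because $r\le n$.
\end{proof}

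For $r=n$ we have $T=\Phi\otimes I_n$, so $S$ is a fixed linear function of $F$. The theorem concerns what can be represented; we do not claim that $S$ is cheap to store.

\subsection{An example attaining the constant}

\begin{theorem}\label{thm2}
Suppose that $o\ge n$ and that $\rho(m_0)\ge n$ for some $m_0\le m$. The latter holds whenever $m\ge2^{\lceil n/2\rceil}$. Then there is a convolutional layer whose block satisfies $\tr(F_{\rm TKFAC})=\tr(F)$ and
\[
\min_{S\in\mathcal L}\|F-S\|_F^2=\|F-F_{\rm TKFAC}\|_F^2=\Big(1-\frac1n\Big)\|F\|_F^2.
\]
Consequently, $\gamma(m,n,o)=1/n$.
\end{theorem}

All our examples are turned into networks by the following lemma.

\begin{lemma}\label{lem2}
Fix a convolutional layer in which $r$ locations have pairwise disjoint windows that contain no padding. For $s\le N$ and $i\le r$, let $a_{si}\in\R^m$ and $u_{si}\in\R^n$ be given, with $G_s=\sum_iu_{si}a_{si}^\top\ne0$. There are a network beginning with this layer and $N$ inputs with the following property. On input $s$, the product $a_i\otimes u_i$ equals $\eta\,a_{si}\otimes u_{si}$ at these $r$ locations and zero at the others, where $\eta\sim\mathcal N(0,1)$. In particular, $F=\frac1N\sum_s\vc(G_s)\vc(G_s)^\top$.
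\end{lemma}

\begin{proof}
Choose $W$ so that it maps no nonzero $a_{si}$ to zero. Let input $s$ contain $c_sa_{si}$ in window $i$ and zeros outside the $r$ windows. Choose the scalars $c_s>0$ so that the arrays $Z_1,\ldots,Z_N$ of pre-activations are distinct. Let $U_s$ be the array equal to $u_{si}/c_s$ at the $r$ locations and zero elsewhere, and put $U_0=0$.

Take an array $V$ for which the numbers $\ip V{Z_s}$ are distinct. After reordering the inputs, there are thresholds $b_1<\ip V{Z_1}<b_2<\cdots<b_N<\ip V{Z_N}$. Feed the pre-activations to the ReLU network
\[
h(Z)=\frac1\varepsilon\sum_{s=1}^N\Big[\big(\ip{V+\varepsilon(U_s-U_{s-1})}Z-b_s\big)_+-\big(\ip VZ-b_s\big)_+\Big].
\]
For small $\varepsilon>0$, the units active near $Z_t$ are exactly those with $s\le t$. So $\nabla h(Z_t)=U_t$. With predictive distribution $\mathcal N(h,1)$ and label $y$, the derivative of the loss at $Z_t$ is $\eta U_t$, where $\eta=h-y\sim\mathcal N(0,1)$.
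\end{proof}

With a $1\times1$ kernel all windows are disjoint. Thus every nonzero finite sum $\sum_s\vc(G_s)\vc(G_s)^\top$ with ${\rm rank}(G_s)\le o$ is an FIM block with parameters $m,n,o$.

\begin{proof}[Proof of Theorem \ref{thm2}]
Suppose first that $m=m_0$. Take $O_1,\ldots,O_n$ as in Eq. (\ref{hr}) and an orthonormal basis $v_1,\ldots,v_n$ of $\R^n$. Apply Lemma \ref{lem2} with $N=m$, $r=n$ and
\[
a_{si}=\sqrt m\,O_i^\top e_s,\qquad u_{si}=v_i.
\]
The resulting block is
\begin{equation}\label{cliff}
F=\sum_{i,j}O_i^\top O_j\otimes v_iv_j^\top
=I_{mn}+\sum_{i<j}O_i^\top O_j\otimes(v_iv_j^\top-v_jv_i^\top).
\end{equation}
Every term in the last sum has antisymmetric factors, so it is orthogonal to $\mathcal L$ and has trace zero. Hence $I_{mn}$ is the orthogonal projection of $F$ onto $\mathcal L$, and $\tr(F)=mn$. Moreover $F_{\rm loc}=I_{mn}$, and Eq. (\ref{tk}) gives
\[
F_{\rm TKFAC}=\frac{(nI_m)\otimes(mI_n)}{mn}=I_{mn}.
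\]
The $n^2$ terms of the first sum in Eq. (\ref{cliff}) are pairwise orthogonal, and each has squared norm $m$. So $\|F\|_F^2=n^2m$ and $\|F-I_{mn}\|_F^2=n^2m-nm$.

If $m>m_0$, use the construction in dimension $m_0$ and extend the patches by zeros. The same calculation applies, and the projection is $F_{\rm TKFAC}={\rm diag}(I_{m_0},0)\otimes I_n$. Theorem \ref{thm1} now gives $\gamma(m,n,o)=1/n$.
\end{proof}

The condition on $m$ is restrictive for wide layers, but some familiar shapes satisfy it. The residual layers in the first stage of the standard ResNet20 \citep{resnet} have $n=16$, $m=144$ and a $32\times32$ grid. Since $\rho(128)=16$ and the grid contains 16 disjoint $3\times3$ windows, the worst-case relative squared error for a layer of this shape is exactly $15/16$.

The example also shows that correlations which are weak on average do not justify the assumption. Take $m=m_0$ and a basis $v_1,\ldots,v_n$ with no zero entries. For $i\ne j$, the correlation coefficients between entries of $a_i\otimes u_i$ and entries of $a_j\otimes u_j$ are the entries of $O_i^\top O_j$, up to sign. Their root mean square is only $1/\sqrt m$.

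\subsection{Layers of arbitrary shape}

For PSD factors, the order $1/n$ needs no condition beyond $m\ge n$.

\begin{theorem}\label{thm3}
If $m\ge n$ and $o\ge n$, then $1/n\le\gamma(m,n,o)\le65/n$.
\end{theorem}

We use a criterion that is needed again in Section \ref{sec5}.

\begin{lemma}\label{lem3}
Let $F\ne0$ be PSD and $R$ symmetric. If $z^\top Fz\le z^\top Rz$ for all product vectors $z$, then $\gamma(F)\le\|R\|_F^2/\|F\|_F^2$.
\end{lemma}

\begin{proof}
Every $S\in\K$ is a sum of matrices $zz^\top$ with $z$ a product vector. So $0\le\ip FS\le\ip RS\le\|R\|_F\|S\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Theorem \ref{thm1} gives the lower bound. For the upper bound we may assume $n>65$. Let $N=4m$, and let $G_1,\ldots,G_N\in\R^{n\times m}$ have independent standard Gaussian entries, $D=4m^2n$ in total. Put
\[
\mu=\max_{\|x\|=\|y\|=\|c\|=1}\sum_sc_s\,y^\top G_sx,\qquad\nu^2=\sum_s\|G_s\|_F^2.
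\]
For $\alpha,\beta\in[-1,1]$ we have $1-\alpha\beta\le(1-\alpha)+(1-\beta)$. Using this twice shows that unit vectors satisfy
\[
\|x\otimes y\otimes c-x'\otimes y'\otimes c'\|^2\le\|x-x'\|^2+\|y-y'\|^2+\|c-c'\|^2.
\]
Compare with the process $\xi_1^\top x+\xi_2^\top y+\xi_3^\top c$, where the $\xi_j$ are independent standard Gaussian vectors. Then (P1) and (P2) give $\E\mu\le\sqrt m+\sqrt n+\sqrt N\le4\sqrt m$. Also $\E\nu\ge\sqrt{D-1}$ by (P2). Hence some outcome has $\nu>0$ and $\mu^2/\nu^2\le16m/(D-1)$.

Fix this outcome and let $F=\sum_s\vc(G_s)\vc(G_s)^\top$, which is an FIM block by Lemma \ref{lem2}. It has trace $\nu^2$ and rank at most $N$, so $\|F\|_F^2\ge\nu^4/N$. Lemma \ref{lem3} applies with $R=\mu^2I_{mn}$ and yields
\[
\gamma(F)\le\frac{D\mu^4}{\nu^4}\le\frac{64}{n}\Big(\frac{D}{D-1}\Big)^2\le\frac{65}{n}.\qedhere
\]
\end{proof}

\section{Layers with few locations}\label{sec5}

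The examples above use $n$ locations, and by Theorem \ref{thm1} a fraction $O(1/n)$ requires $\Omega(n)$ of them. One location gives $\gamma=1$, while $o=n$ gives $\gamma=1/o$ in Theorem \ref{thm2}. This suggests a guarantee such as $\gamma\ge1/o$, independent of the width. In fact no guarantee independent of the width holds for any $o\ge2$.

\begin{theorem}\label{thm4}
There is an absolute constant $C$ such that, for all integers $m\ge n\ge2$, $k\ge1$ and $o\ge2^k$,
\[
\gamma(m,n,o)\le\Big(\frac{Ck}{\log_2n}\Big)^{k/2}.
\]
In particular, $\gamma(m,n,2)=O(1/\sqrt{\log n})$.
\end{theorem}

The construction has two stages. We first find many mutually orthogonal blocks, each of which is dominated on product vectors by one common matrix of comparable norm. Summing these inequalities would count the common matrix once per block, which is too costly. We therefore attach an auxiliary factor to each block, so that the common matrix is counted only a constant number of times.

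To combine spaces that each have two Kronecker factors, define
\[
(A\otimes B)\boxtimes(A'\otimes B')=(A\otimes A')\otimes(B\otimes B')
\]
for matrices or vectors, and extend bilinearly. This is the Kronecker product followed by a permutation of coordinates. Thus inner products multiply under $\boxtimes$, and $\boxtimes$ is monotone on PSD matrices. It also sends product vectors to product vectors.

Let $v$ be uniform on $\{e_1,e_2,(e_1\pm e_2)/\sqrt2\}\subset\R^2$, and define
\[
\sigma=\E[vv^\top\otimes vv^\top],\qquad
\tau=\omega\omega^\top,\qquad
\omega=\frac{e_1\otimes e_2-e_2\otimes e_1}{\sqrt2}.
\]
If $\Sigma$ is the matrix that swaps the two factors of $\R^2\otimes\R^2$, then computing the fourth moments of $v$ gives
\begin{equation}\label{sig}
\sigma=\tfrac18\big(I+\Sigma+\vc(I_2)\vc(I_2)^\top\big).
\end{equation}
Also $\|\sigma\|_F^2=3/8$, $\|\tau\|_F=1$ and $\ip\sigma\tau=0$.

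Fix $p\ge k$ and $d=2^p$. On $\R^d\otimes\R^d$ let $P=\sigma\boxtimes\cdots\boxtimes\sigma$, with $p$ factors. For each $k$-element set $J\subset\{1,\ldots,p\}$, let $E_J$ be the same product with $\sigma$ replaced by $\tau$ at the positions in $J$. The $E_J$ are PSD and pairwise orthogonal, and
\begin{equation}\label{norms}
\|E_J\|_F=f:=(3/8)^{(p-k)/2}\in[2^{-p},1],\qquad\|P\|_F=(3/8)^{k/2}f.
\end{equation}
The next two lemmas serve the two stages.

\begin{lemma}\label{lem4}
For all PSD $A,B\in\R^{d\times d}$, we have $\ip{E_J}{A\otimes B}\le4^k\ip P{A\otimes B}$.
\end{lemma}

\begin{proof}
By linearity we may take $A=xx^\top$ and $B=yy^\top$. At each position $i\notin J$, write $\sigma$ as an expectation over an independent copy $v_i$ of $v$. Once these vectors are fixed, the two sides are the corresponding expressions for $p=k$, with both $x$ and $y$ contracted against $v_i$ at every position $i\notin J$. So it is enough to treat $p=k$.

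Let $z=x\otimes y$ and $\Omega=e_1e_2^\top-e_2e_1^\top$. Since $\Omega^{\otimes k}$ is orthogonal,
\[
z^\top E_Jz=2^{-k}(x^\top\Omega^{\otimes k}y)^2\le2^{-k}\|x\|^2\|y\|^2.
\]
By Eq. (\ref{sig}), $\sigma\succeq(I+\Sigma)/8\succeq0$. Hence $P\succeq8^{-k}\sum_L\Sigma_L$, where $L$ runs over the subsets of $\{1,\ldots,k\}$ and $\Sigma_L$ swaps the two factors at the positions in $L$. Reshape $x$ and $y$ into matrices $X_L$ and $Y_L$ whose rows are indexed by the positions in $L$. Then
\[
z^\top\Sigma_Lz=\tr(X_LX_L^\top Y_LY_L^\top)\ge0.
\]
Keeping only $L=\emptyset$ gives $z^\top Pz\ge8^{-k}\|x\|^2\|y\|^2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem5}
Let $b$ exceed a suitable absolute constant, and let $\kappa\le b^{1/12}$. There are $\kappa$ orthonormal bases of $\R^b$ with the following property. If, for each $j$, $\Pi_j$ is the orthogonal projector onto the span of at most $b^{3/4}$ vectors of the $j$-th basis, then $\sum_j\Pi_j\preceq2I$.
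\end{lemma}

\begin{proof}
Take the columns of independent Haar orthogonal matrices $Q_1,\ldots,Q_\kappa$, and let $s=\lfloor b^{3/4}\rfloor$. For $i\ne j$, the matrix $Q_i^\top Q_j$ is Haar distributed. By (P3) and (P4), a fixed $s\times s$ submatrix of it has spectral norm above $1/\kappa$ with probability at most $2\cdot9^{2s}e^{-b/(8\kappa^2)}$. The probability that this happens for some pair and some submatrix is at most
\[
\kappa^2(9b)^{2s}e^{-b/(8\kappa^2)}\le\exp\Big(\tfrac16\ln b+2b^{3/4}\ln(9b)-\tfrac18b^{5/6}\Big),
\]
which is less than one for large $b$. Fix an outcome in which it never happens.

Let $U_j$ contain the selected columns of $Q_j$, and put $U=[U_1,\ldots,U_\kappa]$. Then $\sum_j\Pi_j=UU^\top$. The diagonal blocks of $U^\top U$ are identities, and its other blocks have norm at most $1/\kappa$. Hence $\|UU^\top\|_2=\|U^\top U\|_2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
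Let $p=\lfloor(\log_2n)/14\rfloor$. If $k>p/2$, or if $p$ is below an absolute constant, the claimed bound is at least one for large $C$. So assume that $k\le p/2$ and that $p$ is large.

First, we construct $F$. Put $\kappa=\binom pk$, so that $p\le\kappa\le2^p$. Let $q$ be the power of two with $\sqrt\kappa/2<q\le\sqrt\kappa$, and let $b=q^\ell$ be the least power of $q$ with $b\ge2^{12p}$. Then
\[
db\le2^{14p}\le n,\qquad\kappa\le b^{1/12},\qquad\kappa b^{-1/4}\le4^{-p}.
\]
Lemma \ref{lem5} provides a basis $(w_{J\alpha})_\alpha$ of $\R^b$ for each $k$-element set $J$. We index its vectors by $\alpha\in\mathbb F_q^\ell$ and define
\[
T_J=\sum_{\alpha\cdot\beta=0}w_{J\alpha}w_{J\alpha}^\top\otimes w_{J\beta}w_{J\beta}^\top,\qquad
F=\sum_JE_J\boxtimes T_J.
\]
The matrix $F$ acts on $\R^{db}\otimes\R^{db}$. Expanding each $\sigma$ and each $T_J$ writes $F$ as a finite sum of matrices $gg^\top$. Each $g$ is a $\boxtimes$-product of $k$ copies of $\omega$ and some product vectors, so it is a sum of $2^k$ product vectors. By Lemma \ref{lem2}, $F$ extended by zeros to $\R^m\otimes\R^n$ is an FIM block with $o$ locations.

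Each $T_J$ is an orthogonal projector of rank at least $b^2/q$. Since the $E_J$ are pairwise orthogonal,
\begin{equation}\label{fnorm}
\|F\|_F^2\ge\kappa f^2b^2/q\ge\sqrt\kappa\,f^2b^2.
\end{equation}
We also need the $b\times b$ matrix $\Delta$ with entries $\mathbf 1[\alpha\cdot\beta=0]-1/q$. It equals $q^{-1}\sum_\chi(\chi(\alpha\cdot\beta))_{\alpha,\beta}$, summed over the $q-1$ nontrivial additive characters of $\mathbb F_q$. Each matrix in this sum has orthogonal rows of length $\sqrt b$. Thus $\|\Delta\|_2\le\sqrt b$.

Second, we bound $F$ on product vectors. Let $z=x\otimes y$ with unit vectors $x,y\in\R^d\otimes\R^b$. Reshape them into $X,Y\in\R^{d\times b}$, so that $x=\sum_jXe_j\otimes e_j$ and likewise for $y$. For any matrix $E$ on $\R^d\otimes\R^d$ and any $A,B\in\R^{b\times b}$,
\begin{equation}\label{reshape}
z^\top\big(E\boxtimes(A\otimes B)\big)z=\ip E{XAX^\top\otimes YBY^\top}.
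\end{equation}
Fix $J$ and write $x_\alpha=Xw_{J\alpha}$ and $y_\beta=Yw_{J\beta}$. Then $\sum_\alpha\|x_\alpha\|^2=\sum_\beta\|y_\beta\|^2=1$, and
\[
z^\top(E_J\boxtimes T_J)z=\sum_{\alpha\cdot\beta=0}\phi_{\alpha\beta},\qquad
\phi_{\alpha\beta}=\ip{E_J}{x_\alpha x_\alpha^\top\otimes y_\beta y_\beta^\top}\ge0.
\]
Call $\alpha$ \emph{heavy} if $\|x_\alpha\|^2>b^{-3/4}$ and \emph{light} otherwise. Classify $\beta$ in the same way using $y_\beta$. There are at most $b^{3/4}$ heavy indices of each kind.

Let $\Pi_J$ project onto the span of the $w_{J\alpha}$ with $\alpha$ heavy. By Lemma \ref{lem4}, the pairs with $\alpha$ heavy contribute at most
\[
\sum_{\alpha\ {\rm heavy}}\sum_\beta\phi_{\alpha\beta}
=\ip{E_J}{X\Pi_JX^\top\otimes YY^\top}
\le4^k\ip P{X\Pi_JX^\top\otimes YY^\top}.
\]
The matrix $P$ is the same for all $J$, and $\sum_J\Pi_J\preceq2I$ by Lemma \ref{lem5}. So these contributions, summed over all $J$, are at most $2\cdot4^k\ip P{XX^\top\otimes YY^\top}$. The pairs with $\beta$ heavy obey the same bound.

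For a fixed $J$, the pairs with both indices light contribute at most
\[
\frac1q\ip{E_J}{XX^\top\otimes YY^\top}+\sum_{\alpha,\beta\ {\rm light}}\Delta_{\alpha\beta}\phi_{\alpha\beta}.
\]
Since $\|E_J\|_F\le1$, the functional $B\mapsto\ip{E_J}{x_\alpha x_\alpha^\top\otimes B}$ equals $\ip{A_\alpha}B$ for a matrix $A_\alpha$ with $\|A_\alpha\|_F\le\|x_\alpha\|^2$. Thus $\phi_{\alpha\beta}=\ip{A_\alpha}{y_\beta y_\beta^\top}$. Apply the bound on $\|\Delta\|_2$ to each coordinate of this inner product, and then use Cauchy--Schwarz:
\[
\sum_{\alpha,\beta\ {\rm light}}\Delta_{\alpha\beta}\phi_{\alpha\beta}
\le\sqrt b\,\Big(\sum_{\alpha\ {\rm light}}\|x_\alpha\|^4\Big)^{1/2}\Big(\sum_{\beta\ {\rm light}}\|y_\beta\|^4\Big)^{1/2}
\le b^{-1/4}.
\]
We now add all contributions and use Eq. (\ref{reshape}) and $\kappa b^{-1/4}\le4^{-p}$. This gives $z^\top Fz\le z^\top Rz$, where
\[
R=\Big(4^{k+1}P+\frac1q\sum_JE_J\Big)\boxtimes(I_b\otimes I_b)+4^{-p}\,I_{db}\otimes I_{db}
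\]
does not depend on $z$. The inequality still holds after $F$ and $R$ are extended by zeros, because restricting a product vector gives a product vector.

Third, we compare norms. By Eq. (\ref{norms}) and the triangle inequality,
\[
\|R\|_F\le\Big(4\cdot6^{k/2}f+\frac{\sqrt\kappa}{q}f\Big)b+2^{-p}b
\le(4\cdot6^{k/2}+3)fb\le6\cdot6^{k/2}fb.
\]
Lemma \ref{lem3}, Eq. (\ref{fnorm}) and $\kappa\ge(p/k)^k$ give
\[
\gamma(F)\le\frac{36\cdot6^k}{\sqrt\kappa}\le216^k\Big(\frac kp\Big)^{k/2}.
\]
Since $p\ge(\log_2n)/28$, the theorem follows.
\end{proof}

The constant $C$ is large, so Theorem \ref{thm4} gives no numerical information at practical widths. It does exclude every guarantee of the form $\gamma(m,n,o)\ge c(o)(\log n)^{-A}$ with $c(o)>0$ and an exponent $A$ independent of $o$.

\section{Conclusion and future work}\label{sec6}

We studied how far the decomposition behind TKFAC for convolutional layers extends to correlated locations. A sum of Kronecker products of PSD matrices with the correct trace can always capture a fraction $1/n$ of the squared norm of the block. With at least $n$ locations this order is optimal for all $m\ge n$, and the constant is exact under the Hurwitz--Radon condition. Even two locations rule out a guarantee independent of the width. Better guarantees therefore need either assumptions on the network and the data, or terms outside this class.

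Two questions remain open. For two locations we have shown only that $\gamma(n,n,2)$ lies between $\Omega(1/\sqrt n)$ and $O(1/\sqrt{\log n})$. For indefinite symmetric factors, our exact result needs $m$ exponential in $n$, and we do not know the worst case when $m$ and $n$ are comparable.

\end{document}
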